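# Finding the nearest positive-real system to an almost passive system is a convex problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Passivity enforcement asks for the positive-real (PR) system nearest to a given linear system in the Frobenius norm. When the state matrix may be perturbed, the feasible set is nonconvex, and the available algorithms give upper bounds or local solutions. In this paper, we solve the problem globally for almost passive systems. We first describe all PR systems by a matrix inequality whose storage variable ranges over a compact convex set. A penalized form of this inequality is jointly convex in the storage and in the system. We then prove that the resulting convex problem returns the unique nearest PR system whenever the input is within distance $r/(2000\kappa)$ of a port-Hamiltonian system with stability radius $r$ and energy condition number $\kappa$. This radius involves neither the dimensions nor the norms of the system, and its linear dependence on $r$ is optimal. A second criterion, in the spectral norm, covers systems arbitrarily far from passivity in the Frobenius norm. As consequences, we obtain (i) a polynomial-time algorithm, (ii) a global solution when all five matrices $(E,A,B,C,D)$ are perturbed and $E$ is invertible, and (iii) a proof, near minimal systems, that the LMI-based initializations of Gillis and Sharma lead to the global minimum.

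## 1 Introduction

We study real linear time-invariant systems

$$E\dot x=Ax+Bu,\qquad y=Cx+Du, \tag{1.1}$$

with $n$ states, $m\ge1$ inputs and $m$ outputs, and write $\Sigma=(E,A,B,C,D)$. The system is *standard* if $E=I_n$. A model of a passive device should have a positive-real (PR) transfer function, but identification and model reduction often destroy this property by a small amount. The *nearest PR system problem* of Gillis and Sharma [11] asks for the smallest correction of the matrices that restores it.

The problem is convex when $A$ and $B$ are fixed [7]. Other classical methods move the imaginary eigenvalues of a Hamiltonian matrix or pencil using first-order perturbation theory [4, 12]. Gillis and Sharma let all the matrices vary, and apply a gradient method to a nonconvex port-Hamiltonian (PH) parametrization; see [5] for the scattering case. Mehrmann and Van Dooren [15] construct a suboptimal solution from a diagonal shift. Fazzi, Guglielmi and Lubich [8] compute locally optimal perturbations with a gradient flow. Sequential semidefinite programming [10] also has local guarantees, and penalized relaxations of bilinear matrix inequalities [14] guarantee feasibility near a regular point. We refer to [17] for a recent survey of nearness problems. To our knowledge, no efficient method that perturbs all of $A,B,C,D$ has been proved to find the nearest PR system, even for inputs close to passivity.

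Gillis and Sharma observed that their initializations based on linear matrix inequalities (LMIs) work very well on such inputs. They suggested that the resulting solution might be the global one, and left open both this question and that of error bounds [11, Sections 6.5 and 7].

In this paper, we show that the problem has a hidden convexity that explains their observation. Our main result, Theorem 6, states that one explicit convex problem yields the unique nearest PR system under either of two quantitative conditions of almost passivity. It requires no minimality, no invertibility of $D+D^T$ and no nondegeneracy of the solution. The first condition also covers systems close to lossless ones, which may be unstable.

General theories give local uniqueness of projections [18] and local exactness of semidefinite relaxations [6] under regularity assumptions. Our argument instead uses the structure of the passivity inequality, which is what gives a radius free of dimensions and norms. Three ingredients come from earlier work. The change of variables is Minty's parametrization of monotone relations [16], taken in the metric of a Lyapunov matrix. Storage functions that are finite only on a subspace appear in [2]. The proof of Theorem 5 uses a decomposition due to Rantzer [19].

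Section 2 defines the problems and the two conditions. Section 3 contains the new description of PR systems and its convexity properties. Section 4 gives the convex reformulation and proves that it is exact. Section 5 treats complexity, perturbations of $E$, and the initializations of [11]. Section 6 tests the hypotheses on examples.

## 2 Notation, preliminaries and problem definition

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, $\langle\cdot,\cdot\rangle$ for the trace inner product and $j$ for the imaginary unit. We put $\operatorname{sym}M=(M+M^T)/2$, and $\hat X=\operatorname{diag}(X,I_m)$ for $X\in\mathbb R^{n,n}$. The notation $X\succeq0$ includes symmetry.

The positive part of a symmetric matrix $S$ is $[S]_+$. For $\tau>0$,

$$\tau\operatorname{tr}[S]_+=\max_{0\preceq Z\preceq\tau I}\langle Z,S\rangle. \tag{2.1}$$

Every maximizer vanishes on the negative eigenspace of $S$. If some maximizer satisfies $\|Z\|<\tau$, then $S\preceq0$.

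### 2.1 Positive-real and port-Hamiltonian systems

A regular system is PR if $G(s)=C(sE-A)^{-1}B+D$ is analytic and satisfies $G(s)+G(s)^*\succeq0$ for $\operatorname{Re}s>0$. We set

$$M=\begin{bmatrix}A&B\\-C&-D\end{bmatrix}$$

and identify a standard system with its matrix $M$. A *storage* for $M$ is a matrix $X\succeq0$ with $\operatorname{sym}(\hat XM)\preceq0$. The *stability radius* of a Hurwitz matrix $A$ is $r(A)=\min_{\omega\in\mathbb R}\sigma_{\min}(A-j\omega I)$.

We use the positive real lemma [1, 9] and the bounded real lemma [20] in the following form.

**Theorem 1.**

1. *A standard system with a storage is PR. A minimal PR standard system has a positive definite storage.*
2. *If $A$ is Hurwitz and $0<\varrho<r(A)$, there is $P_1\succ0$ with $A^TP_1+P_1A+\varrho(I+P_1^2)\prec0$.*

The PH parametrization of [11] can be written as

$$E=V^{-T}X,\qquad M=L\hat V,\qquad \operatorname{sym}L\preceq0,\qquad X\succeq0, \tag{2.2}$$

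with $V$ invertible. The matrices $V$ and $X$ are called $Q$ and $Z$ there, and $-\operatorname{sym}L$ is the cost matrix. The system is *strict PH* if $\operatorname{sym}L\prec0$. For standard systems one fixes $E=I$ and takes $V=X$. Thus a standard system is PH exactly when it has a storage $Q\succ0$.

Given $Q\succ0$, we call $\hat Q^{1/2}M\hat Q^{-1/2}$ the system in the *energy coordinates* of $Q$. Its symmetric part is negative semidefinite if and only if $Q$ is a storage for $M$.

### 2.2 Nearest PR system problems

Let $\|\Sigma\|_F^2$ be the sum of the squared Frobenius norms of the five matrices.

**Problem.** Given $\Sigma$, minimize the *error* $\|\Sigma'-\Sigma\|_F$ over

- all PR systems $\Sigma'$, which is problem $(\mathcal P)$, or
- all strict PH systems $\Sigma'$, which is problem $(\mathcal P_e)$.

By [11, Theorem 6], the strict PH systems are the admissible, extended strictly PR systems with $D+D^T\succ0$. The infimum of $(\mathcal P_e)$ is an upper bound for that of $(\mathcal P)$. Until Section 5.2, all systems are standard and $E$ is not perturbed.

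### 2.3 Almost passive systems

**Definition 1.** Let $M_0$ have a storage $Q\succ0$, and let $(A_0,B_0,C_0,D_0)$ be its matrices in energy coordinates. A *load* is a matrix $F\in\mathbb R^{m,n}$ with

$$\|F\|\le1,\qquad \operatorname{sym}\big(F^T(C_0+D_0F)\big)\preceq0.$$

We call $M_0$ *$(r,\kappa)$-damped* if $Q$ and a load $F$ can be chosen so that $\operatorname{cond}(\hat Q)\le\kappa$ and $A_0+B_0F$ is Hurwitz with stability radius at least $r>0$.

A load is a feedback $u=Fx$ that supplies no energy. For an asymptotically stable system, one can take $F=0$ and $r=r(A_0)$.

More generally, every stabilizable PH system is $(r,\kappa)$-damped for some $r$ and $\kappa$. To see this, take the load $u=-ky$ with $k>0$ small. Suppose $(A_0+B_0F)x=sx$ with $x\neq0$ and $\operatorname{Re}s\ge0$. The storage inequality gives $\operatorname{Re}s\,\|x\|^2\le-k\|y\|^2$, so $\operatorname{Re}s=0$ and $u=y=0$. Hence $(x,0)$ is an eigenvector, with imaginary eigenvalue, of a matrix with negative semidefinite symmetric part. It is then also a left eigenvector. This gives $x^*A_0=sx^*$ and $x^*B_0=0$, contradicting stabilizability.

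We consider two conditions on the input $M$.

**(A)** There is an $(r,\kappa)$-damped system $M_0$ with $\displaystyle\|M-M_0\|_F\le\frac{r}{2000\,\kappa}$.

**(B)** The matrix $A$ is Hurwitz, $r=r(A)$, and $\displaystyle\operatorname{sym}M\preceq c_0\frac{r^5}{\|M\|^4}I$.

Here $c_0>0$ is a small absolute constant, fixed in the proof of Theorem 5. Condition (B) concerns realizations that are nearly in energy coordinates, such as those obtained from the shift in [15]. It puts no dimension-independent bound on the Frobenius distance to passivity.

## 3 Key results for positive-real systems

In this section, we replace the storage $X$ by $Y=(X+P)^{-1}$. The storage inequality becomes quadratic in $Y$, and its quadratic term is positive when $P$ is a Lyapunov matrix. This term will absorb the coupling between the storage and the system.

Fix $P\in\mathbb R^{n,n}$ and $F\in\mathbb R^{m,n}$ with

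$$\tfrac12I\preceq P\preceq2I,\qquad\|F\|\le1. \tag{3.1}$$

Let $\mathcal Y=\{Y:0\preceq Y\preceq P^{-1}\}$. For symmetric $Y$, put $H=Y(I+P)-I$ and

$$U=\begin{bmatrix}I+H&0\\FH&I\end{bmatrix},\qquad W=\begin{bmatrix}I-PH&0\\FH&I\end{bmatrix},\qquad\Phi(Y,M)=\operatorname{sym}(W^TMU).$$

The matrices $U$ and $W$ are affine in $Y$. Both equal $I$ at the interior point $Y_0=(I+P)^{-1}$ of $\mathcal Y$.

Note that $I-PH=(I-PY)(I+P)$. If $Y$ is interior to $\mathcal Y$, then $X=Y^{-1}-P\succ0$, the matrix $U$ is invertible, and

$$W=\hat XU,\qquad\Phi(Y,M)=U^T\operatorname{sym}(\hat XM)\,U. \tag{3.2}$$

By continuity, $U^TW$ is symmetric on all of $\mathcal Y$.

To bound $U$ and $W$, write $Y=P^{-1/2}\Theta P^{-1/2}$ with $0\preceq\Theta\preceq I$. Since $\|P^{1/2}+P^{-1/2}\|\le3/\sqrt2$, we have $\|I+H\|\le3$ and $\|I-PH\|\le3$. Moreover,

$$H=P^{-1/2}\begin{bmatrix}\Theta&\Theta-I\end{bmatrix}\begin{bmatrix}P^{-1/2}\\P^{1/2}\end{bmatrix},$$

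so $\|H\|\le\sqrt5$. Hence $\|U\|^2,\|W\|^2\le15$ on $\mathcal Y$. We fix a compact convex neighborhood $\mathcal Y^+$ of $\mathcal Y$, in the symmetric matrices, on which $\|U\|,\|W\|\le4$.

**Theorem 2.** *A standard system $M$ is PR if and only if $\Phi(Y,M)\preceq0$ for some $Y\in\mathcal Y$.*

*Proof.* The elements of $\mathcal Y$ are exactly the matrices

$$Y=R(X+R^TPR)^{-1}R^T,$$

where $R$ has orthonormal columns (possibly none) and $X\succeq0$. For $z=(z_1,z_2)$, put $v=(I+P)z_1$ and $u=FHz_1+z_2$. Then $Uz=(x,u)$ and $Wz=(w,u)$, with $x=Yv$ and $w=v-Px$. As $z$ varies, $(x,w,u)$ runs through all triples with $x=Ra$ and $w=RXa+k$, where $R^Tk=0$. Thus $\Phi(Y,M)\preceq0$ means that

$$(RXa+k)^T(ARa+Bu)\le u^T(CRa+Du)$$

for all such $a,k,u$.

The left side is affine in $k$. The inequality therefore holds if and only if the range of $R$ is $A$-invariant and contains the range of $B$, and $X$ is a storage for $(R^TAR,R^TB,CR,D)$. This restricted system has the same transfer function as $M$, so $M$ is then PR by Theorem 1.

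Conversely, let $M$ be PR and let $R$ span its controllable subspace. The observable quotient of the restricted system is minimal, so it has a storage. Its pullback under the quotient map is a suitable $X$. ∎

Let $T_1=\begin{bmatrix}I\\F\end{bmatrix}$ and $T_2=\begin{bmatrix}-P\\F\end{bmatrix}$, so that $U=I+T_1[H\ \ 0]$ and $W=I+T_2[H\ \ 0]$.

**Definition 2.** The system $M$ has *margin* $\rho>0$ if

$$2\operatorname{sym}(T_2^TMT_1)\succeq\rho\,(T_1^TT_1+T_2^TT_2).$$

A perturbation $\Delta$ of $M$ lowers the margin by at most $\|\Delta\|$. The next lemma shows that a well-conditioned $P$ recovers a fixed fraction of the stability radius.

**Lemma 1.** *Let $\operatorname{sym}M\preceq0$, and let $F$ be a load such that $A_F=A+BF$ is Hurwitz with $r(A_F)\ge r$. Then $M$ has margin $r/8$ for some $P$ with $\frac59I\preceq P\preceq\frac95I$.*

*Proof.* Since $\operatorname{sym}(T_1^TMT_1)\preceq0$ and $F$ is a load, $K=-\operatorname{sym}A_F\succeq0$. Take $P_1$ from Theorem 1 for $A_F$ and $\varrho<r$. Let $a=5/9$ and

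$$P=(aI+P_1)(I+aP_1)^{-1}.$$

The eigenvalues of $P$ lie between $a$ and $1/a$. Every $x$ can be written as $x=v+ap$ with $p=P_1v$, and then $Px=av+p$. We compute

$$\begin{aligned}-2x^TPA_Fx&=-2(1-a^2)\,p^TA_Fv+2a\big(v^TKv+p^TKp+2a\,v^TKp\big)\\&\ge(1-a^2)\varrho\,(\|v\|^2+\|p\|^2).\end{aligned}$$

The load conditions give $x^TT_2^TMT_1x\ge-x^TPA_Fx$ and

$$\|T_1x\|^2+\|T_2x\|^2\le3\|x\|^2+\|Px\|^2\le4(1+a^2)(\|v\|^2+\|p\|^2).$$

So $M$ has margin $7\varrho/53$, which exceeds $r/8$ for $\varrho$ close to $r$. ∎

For $Z\succeq0$, define

$$g_Z(Y,M)=\langle Z,\Phi(Y,M)\rangle=\langle N,M\rangle,\qquad N=WZU^T.$$

Primes on $U,W,N$ refer to a second point $Y'$, and $\mathrm D$ denotes the derivative.

**Lemma 2.** *Let $M$ have margin $\rho$, and let $Y,Y'\in\mathcal Y^+$.*

1. *For $z\in\mathbb C^{n+m}$, the function $q(Y)=z^*\Phi(Y,M)z$ satisfies*
$$q(Y')\ge q(Y)+\mathrm Dq(Y)[Y'-Y]+\tfrac\rho2\big(\|(U'-U)z\|^2+\|(W'-W)z\|^2\big).$$
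2. *For every $Z\succeq0$ and every matrix $M'$,*
$$g_Z(Y',M')\ge g_Z(Y,M)+\mathrm Dg_Z(Y,M)[Y'-Y,M'-M]-\frac{16\|Z\|}{\rho}\|M'-M\|_F^2.$$

*Proof.* The function $q$ is quadratic. With $z=(x,u)$ and $h=(Y'-Y)(I+P)x$, its second-order term is $\operatorname{Re}\,(T_2h)^*M(T_1h)$. The first assertion follows from Definition 2.

For the second, let $p=\|(U'-U)Z^{1/2}\|_F^2+\|(W'-W)Z^{1/2}\|_F^2$. We have

$$g_Z(Y',M')=g_Z(Y',M)+\langle N',M'-M\rangle.$$

Sum the first assertion over the columns of $Z^{1/2}$. The remainder after the first-order terms is then at least $\frac\rho2p+\langle N'-N,M'-M\rangle$. Since $N'-N=(W'-W)ZU'^T+WZ(U'-U)^T$, we have $\|N'-N\|_F\le4\sqrt{2p\|Z\|}$. Minimizing the resulting lower bound over $p\ge0$ gives the claim. ∎

The following lemma turns an approximately PR system into a strict PH system.

**Lemma 3.** *Let $M$ be PR with margin $\rho$ and $\operatorname{sym}M\preceq\frac\rho{20}I$. If $0<s\le\rho/12$ and $\|M'-M\|\le s/100$, then $M'-sI$ is strict PH.*

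*Proof.* Take $Y$ from Theorem 2. Let $t=6s/\rho\le1/2$ and $Y_t=(1-t)Y+tY_0$, which is interior to $\mathcal Y$. For real $z$, put $p=\|(U-I)z\|^2+\|(W-I)z\|^2$. Lemma 2.1, applied at $Y_t$ towards $Y$ and towards $Y_0$, gives

$$z^T\Phi(Y_t,M)z\le\frac{t\rho}{20}\|z\|^2-\frac{t(1-t)\rho}{2}p\le\frac{3s}{10}\|z\|^2-\frac{3s}2p.$$

The matrices $U_t,W_t$ at $Y_t$ satisfy

$$(W_tz)^T(U_tz)\ge\|z\|^2-\|z\|\sqrt{2p}-\tfrac12p\ge\tfrac12\|z\|^2-\tfrac32p.$$

Hence $\Phi(Y_t,M-sI)\preceq-\frac s5I$. Replacing $M$ by $M'$ changes this matrix by at most $16s/100$ in norm. We conclude by (3.2). ∎

The last lemma of this section bounds Lagrange multipliers without any dimensional factor.

**Lemma 4.** *Let $M$ have margin $\rho$ and $\|[\operatorname{sym}M]_+\|_F\le\rho/20$. Let $Z\succeq0$, and suppose that $Y$ minimizes $g_Z(\cdot,M)$ on $\mathcal Y$ with $g_Z(Y,M)\ge0$. Then $\|Z\|_F^2\le4\operatorname{tr}(N^2)$.*

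*Proof.* Let $p=\|(U-I)Z^{1/2}\|_F^2+\|(W-I)Z^{1/2}\|_F^2$. By Lemma 2.1 and the optimality of $Y$,

$$\tfrac\rho2p\le g_Z(Y_0,M)-g_Z(Y,M)\le\langle Z,\operatorname{sym}M\rangle\le\tfrac\rho{20}\|Z\|_F.$$

So $p\le\|Z\|_F/10$. The matrix $J=Z^{1/2}U^TWZ^{1/2}$ therefore satisfies

$$\|J-Z\|_F\le\sqrt{2p\|Z\|}+\tfrac12p\le\tfrac12\|Z\|_F.$$

Since $J$ is symmetric, $\operatorname{tr}(N^2)=\operatorname{tr}(J^2)=\|J\|_F^2\ge\frac14\|Z\|_F^2$. ∎

## 4 Convex reformulation of the nearest PR system problem

A *frame* for the input $M$ consists of $Q\succ0$, a number $\kappa\ge\operatorname{cond}(\hat Q)$, matrices $P,F$ satisfying (3.1), and $\rho>0$, such that $M$ has margin $6\rho/5$ in the energy coordinates of $Q$. We do not require $Q$ to be a storage for $M$. Section 5.1 explains how to compute a frame.

Fix a frame and express all systems in its energy coordinates. The error of $M'$, measured in the original coordinates, is

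$$e(M')=\|\hat Q^{-1/2}(M'-M)\hat Q^{1/2}\|_F\ge\kappa^{-1/2}\|M'-M\|_F.$$

The quadratic $\phi=e^2/2$ is strongly convex with modulus $1/\kappa$. Its gradient $\hat Q^{-1}(M'-M)\hat Q$ is similar to the perturbation in the original coordinates, so

$$\operatorname{tr}\big((\nabla\phi(M'))^2\big)\le e(M')^2. \tag{4.1}$$

Let $\tau=\rho/(80\kappa)$ and $\mathcal B=\{M':\|M'-M\|\le\rho/5\}$. Our reformulation is

$$\min_{Y\in\mathcal Y,\ M'\in\mathcal B}\ \Psi(Y,M'),\qquad\Psi(Y,M')=\phi(M')+\tau\operatorname{tr}[\Phi(Y,M')]_+. \tag{4.2}$$

**Theorem 3.** *Problem (4.2) is convex. If $(Y_*,M_*)$ is a minimizer, then*

$$\Psi(Y',M')\ge\Psi(Y_*,M_*)+\frac1{4\kappa}\|M'-M_*\|_F^2 \tag{4.3}$$

*for all $Y'\in\mathcal Y$ and all $M'$, including those outside $\mathcal B$. Consequently, $M_*$ is unique, and the optimal value is a lower bound for half the squared distance to the PR systems. If $\Phi(Y_*,M_*)\preceq0$, then $M_*$ is the unique nearest PR system.*

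*Proof.* By (2.1), $\Psi$ is the maximum of $\mathcal L_Z=\phi+g_Z$ over $0\preceq Z\preceq\tau I$. Every $M_1\in\mathcal B$ has margin $\rho$, and

$$\frac1{2\kappa}-\frac{16\tau}\rho\ge\frac1{4\kappa}.$$

Lemma 2.2 therefore gives, for $Y,Y'\in\mathcal Y$ and arbitrary $M'$,

$$\mathcal L_Z(Y',M')\ge\mathcal L_Z(Y,M_1)+\mathrm D\mathcal L_Z(Y,M_1)[Y'-Y,M'-M_1]+\frac1{4\kappa}\|M'-M_1\|_F^2. \tag{4.4}$$

So each $\mathcal L_Z$, and hence $\Psi$, is convex on $\mathcal Y\times\mathcal B$.

By the minimax theorem, there is a *multiplier* $Z$, with $0\preceq Z\preceq\tau I$, such that every minimizer of $\Psi$ minimizes $\mathcal L_Z$ on $\mathcal Y\times\mathcal B$ with the same value. Let $N_*$ be the matrix $N$ at $Y_*$. The unconstrained minimizer of $\mathcal L_Z(Y_*,\cdot)$ is $M-\hat QN_*\hat Q^{-1}$. It lies in $\mathcal B$, because $\|\hat QN_*\hat Q^{-1}\|\le16\kappa\tau=\rho/5$. Thus

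$$\begin{gathered}Y_*\text{ minimizes }g_Z(\cdot,M_*)\text{ on }\mathcal Y,\qquad\nabla\phi(M_*)=-N_*,\\ g_Z(Y_*,M_*)=\tau\operatorname{tr}[\Phi(Y_*,M_*)]_+.\end{gathered} \tag{4.5}$$

These conditions, (4.4) and $\Psi\ge\mathcal L_Z$ give (4.3). If $M'$ is PR, Theorem 2 provides $Y'$ with $\Psi(Y',M')=\phi(M')$. The remaining claims follow from this and the converse direction of Theorem 2. ∎

We call (4.2) *exact* if $\Phi\preceq0$ at its minimizers. This can be checked after solving the problem, and it holds whenever $\|Z\|<\tau$. We now give two a priori guarantees.

**Theorem 4.** *Suppose that, in the coordinates of the frame,*

$$\|[\operatorname{sym}M]_+\|_F\le\rho/25, \tag{4.6}$$

*and that some PR system has error at most $e_0=\rho/(180\kappa)$. Then (4.2) is exact and $\operatorname{sym}M_*\preceq\frac\rho{20}I$.*

*Proof.* Every $M'$ with $e(M')\le e_0$ satisfies $\|M'-M\|_F\le\rho/180$. It therefore lies in $\mathcal B$ and has $\|[\operatorname{sym}M']_+\|_F\le\rho/20$. This applies to $M_*$, since $\phi(M_*)\le\Psi(Y_*,M_*)\le e_0^2/2$. Lemma 4, (4.1) and (4.5) now give $\|Z\|_F\le2e_0<\tau$. ∎

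Under condition (B), the Frobenius norm of the multiplier can be arbitrarily large. We bound its spectral norm instead, by splitting it into frequency bands.

**Theorem 5.** *There is an absolute constant $c_0>0$ such that the following holds. Under (B), there is a frame with $Q=I$, $\kappa=1$, $F=0$ and $\rho=r/10$. For every such frame, (4.2) is exact and $\operatorname{sym}M_*\preceq\frac\rho{20}I$.*

*Proof.* Put $\mu=\|M\|\ge r$ and $\epsilon=c_0r^5/\mu^4$. Take $c_0\le10^{-3}$, so that $\epsilon\le\rho/100$. Lemma 1 applied to $M-\epsilon I$ gives a $P$ for which $M$ has margin $(r-\epsilon)/8-\epsilon>6\rho/5$. So a frame exists.

Since $F=0$, we have $-T_2^TT_1=P\succ0$. Hence every such frame is also a frame for $M_t=M-tI$, $0\le t\le\epsilon$. Consider (4.2) for the input $M_t$, with $\mathcal Y^+$ in place of $\mathcal Y$. The proofs of convexity and of (4.5) are unchanged. We claim that

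$$\text{if a minimizer }(Y,M')\text{ has }Y\text{ interior to }\mathcal Y^+,\text{ then }\|Z\|\le\rho/400<\tau. \tag{4.7}$$

*Step 1: an inequality for vectors dominated by $Z$.* Define

$$S=(I+P)(Y-Y_0)(I+P),\qquad\Gamma=(I+P)^{-1}\big(T_2^TM'U+T_1^TM'^TW\big).$$

Then $S$ is symmetric and $U-W=\operatorname{diag}(S,0)$. Also $\|S\|\le8$ and $\|\Gamma\|\le8\|M'\|\le10\mu$. For $z=(x,u)$ and $q=z^*\Phi(\cdot,M')z$, differentiation gives

$$\mathrm Dq(Y)[\dot Y]=\operatorname{Re}\,x^*(I+P)\dot Y(I+P)\Gamma z. \tag{4.8}$$

Suppose that $zz^*\preceq Z$, and put $p=\|(U-I)z\|^2+\|(W-I)z\|^2$. Then $\|z\|^2\le\tau$ and $\|Sx\|^2\le2p$. Since $z$ is in the range of $Z$, (2.1) gives $q(Y)\ge0$. By (4.5), $M'=M_t-N$. Lemma 2.1 with $Y'=Y_0$ now yields

$$\operatorname{Re}z^*Nz+\tfrac\rho2p\le\epsilon\|z\|^2+\operatorname{Re}\,(Sx)^*\Gamma z.$$

Using $W^Tz=U^Tz-(Sx,0)$ and then $Z\succeq zz^*$, we get

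$$\operatorname{Re}z^*Nz\ge\tfrac12\|Z^{1/2}U^Tz\|^2-\tau p\ge\tfrac12|(Uz)^*z|^2-\tau p\ge\tfrac14\|z\|^4-\tfrac32\tau p.$$

Since $\frac32\tau\le\rho/4$, it follows that

$$\tfrac14\|z\|^4+\tfrac\rho8\|Sx\|^2\le\epsilon\|z\|^2+\operatorname{Re}\,(Sx)^*\Gamma z. \tag{4.9}$$

*Step 2: decomposition into frequencies, as in [19].* Put $R_1=[I\ \ 0]Z^{1/2}$ and $R_2=\Gamma Z^{1/2}$. As $Y$ is interior, the derivative of $g_Z$ in $Y$ vanishes. By (4.8), $\operatorname{sym}(R_2R_1^T)=0$. Hence

$$(R_1+R_2)(R_1+R_2)^T=(R_1-R_2)(R_1-R_2)^T,$$

so $R_1+R_2=(R_1-R_2)O$ for an orthogonal matrix $O$. Apply $Z^{1/2}$ to an orthonormal complex eigenbasis of $O$. This gives $Z=\sum_kz_kz_k^*$, where each $z_k=(x_k,u_k)$ satisfies either $\Gamma z_k=j\omega_kx_k$ with $\omega_k\in\mathbb R$, or $x_k=0$. In the second case we set $\omega_k=\infty$.

*Step 3: estimate on each band.* Let $h=\sqrt{\epsilon\rho}$ and $\ell=\lceil\mu\epsilon^{-3/4}\rho^{-1/4}\rceil$. Divide $[-\ell h,\ell h]$ into $\ell$ bands of length $2h$, and collect all other frequencies in one outer band.

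For a nonempty band $b$, let $\Lambda_b$ have the corresponding $z_k$ as columns. Choose a unit vector $a$ such that $z=\Lambda_ba$ has norm $\|\Lambda_b\|$. Then $zz^*\preceq Z$, so (4.9) applies.

For an inner band with center $\omega$,

$$\Gamma z-j\omega x=[I\ \ 0]\Lambda_b\operatorname{diag}\big(j(\omega_k-\omega)\big)a$$

has norm at most $h\|z\|$. Since $x^*Sx$ is real,

$$\operatorname{Re}\,(Sx)^*\Gamma z\le h\|Sx\|\|z\|\le\tfrac\rho8\|Sx\|^2+2\epsilon\|z\|^2.$$

Hence $\|\Lambda_b\|^2\le12\epsilon$.

For the outer band, $x=\Gamma\Lambda_b\operatorname{diag}\big(1/(j\omega_k)\big)a$, with $1/\infty=0$. So $\|x\|\le10\mu\|z\|/(\ell h)$, and (4.9) gives $\|\Lambda_b\|^2\le4\epsilon+3200\mu^2/(\ell h)$.

Summing over the bands,

$$\|Z\|\le12\ell\epsilon+4\epsilon+\frac{3200\mu^2}{\ell h}\le3228\,\mu\Big(\frac\epsilon\rho\Big)^{1/4}=3228\,(10c_0)^{1/4}r.$$

We fix $c_0$ so that the right side is at most $\rho/400$. This proves (4.7).

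*Step 4: continuation.* First, $\Phi(Y,M')\preceq0$ forces $Y\in\mathcal Y$ whenever $M'$ has a positive margin. Indeed, $YP$ has real eigenvalues. If $YPv=\lambda v$ with $v\ne0$, testing $\Phi$ on $((I+P)^{-1}Pv,0)$ gives

$$\lambda(1-\lambda)\,v^TPA'v\le0.$$

The margin gives $v^TPA'v<0$, so $\lambda\in[0,1]$.

Let $\mathcal T$ be the set of $t\in[0,\epsilon]$ for which some minimizer has $\Phi\preceq0$. It is closed, by compactness and continuity. It contains $\epsilon$, where $(Y_0,M_\epsilon)$ has value zero.

Let $t\in\mathcal T$. Then (4.7) applies, so every minimizer at $t$ has $\Phi\preceq0$, and hence $Y\in\mathcal Y$. By compactness, for $t'$ near $t$ all minimizers have $Y$ interior to $\mathcal Y^+$. Then (4.7) gives $t'\in\mathcal T$. Thus $\mathcal T$ is also open in $[0,\epsilon]$, and $0\in\mathcal T$.

At $t=0$, all minimizers therefore have $\Phi\preceq0$ and $Y\in\mathcal Y$, so they are the minimizers of (4.2). Finally, $\operatorname{sym}M_*\preceq(\epsilon+16\|Z\|)I\preceq\frac\rho{20}I$. ∎

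We can now state the main result.

**Theorem 6.** *Let the standard system $M$ satisfy (A) or (B). Then:*

1. *There is a unique nearest PR system to $M$.*
2. *It is the solution $M_*$ of the convex problem (4.2), for a frame with $\rho=r/10$.*
3. *Problems $(\mathcal P)$ and $(\mathcal P_e)$ have the same infimum.*

*Proof.* Under (A), take $Q$ and $F$ from Definition 1 and $P$ from Lemma 1. In energy coordinates, $M_0$ has margin $5\rho/4$ and $\|M-M_0\|_F\le\rho/200$. These data form a frame satisfying (4.6). Since $e(M_0)\le\rho/(200\kappa)$, Theorem 4 applies. Under (B), Theorem 5 applies.

In both cases, Theorem 3 gives the first two assertions. By Lemma 3, $M_*-sI$ is strict PH for all small $s>0$, which gives the third. ∎

## 5 Algorithmic solution to the nearest PR system problem

### 5.1 Standard systems

When (A) holds with $F=0$, the system $M_0$ need not be known. Set $\rho=r/10$ and solve the following constraints, written in the original coordinates, for $\lambda,Q,\Pi,\Theta$:

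$$\begin{gathered}\lambda I\preceq\hat Q\preceq1.1\kappa\lambda I,\qquad\tfrac12Q\preceq\Pi\preceq2Q,\\A^T\Pi+\Pi A+\tfrac65\rho\,(Q+\Pi Q^{-1}\Pi)\preceq0,\\\operatorname{sym}(\hat QM-\Theta)\preceq0,\qquad\operatorname{tr}(\Theta^T\hat Q^{-1}\Theta)\le\lambda(\rho/25)^2.\end{gathered} \tag{5.1}$$

Schur complements turn them into LMIs. Any solution gives a frame with $P=Q^{-1/2}\Pi Q^{-1/2}$ and condition bound $1.1\kappa$. It satisfies (4.6), because $\|\hat Q^{-1/2}\Theta\hat Q^{-1/2}\|_F\le\rho/25$.

**Algorithm 1.**

1. Compute a frame from (5.1). Under (B), fix $Q=I$ and keep only the constraints involving $\Pi$.
2. Solve (4.2) approximately, obtaining $M'$.
3. Return $M'-sI$ in the original coordinates, for a small $s>0$.

We count arithmetic operations and symmetric eigenvalue decompositions.

**Theorem 7.** *Assume (B), or assume (A) with $F=0$. Let $r$, $\kappa$ and $0<\varepsilon<1$ be given, with $\kappa=1$ under (B). Algorithm 1 can be implemented to return a strict PH system within distance $\varepsilon r$ of the nearest PR system, at a cost polynomial in $n+m$, $\log\kappa$, $\log(2+\|M\|/r)$ and $\log(1/\varepsilon)$. The same holds under (A) with any load if the frame of Theorem 6 is supplied.*

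*Proof.* Scale $M$ so that $r=1$. Under (A) with $F=0$, let $Q$ and $P$ belong to $M_0$ as in Theorem 6. Take

$$\lambda=\lambda_{\min}(\hat Q)/1.05,\qquad\Pi=Q^{1/2}PQ^{1/2},\qquad\Theta=\hat Q(M-M_0)+\theta I,$$

with $\theta>0$ small. All inequalities in (5.1) are then strict, with slack at least inverse polynomial in $n+m$, $\kappa$ and $2+\|M\|$. The feasible set is polynomially bounded and contains a ball of inverse polynomial radius. The ellipsoid method [13] therefore finds a frame at the stated cost. Theorem 4 applies to this frame, since $180\cdot1.1<200$. Under (B), the matrix $P$ in the proof of Theorem 5 provides the same kind of slack.

The domain of (4.2) also has polynomially controlled inner and outer radii, and $\Psi$ is polynomially bounded on it. Eigenvalue decompositions give separating hyperplanes, and give subgradients through (2.1). So the ellipsoid method reaches objective accuracy $\eta$ at a cost polynomial in the same parameters and in $\log(1/\eta)$.

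By (4.3), $\|M'-M_*\|_F^2\le4\kappa\eta$. Choose $s=\varepsilon\rho/(12\sqrt{\kappa(n+m)})$ and $4\kappa\eta=(s/100)^2$, where $\kappa$ is that of the frame. Lemma 3 shows that $M'-sI$ is strict PH. Its distance to $M_*$ in the original coordinates is at most $2s\sqrt{\kappa(n+m)}\le\varepsilon r$. ∎

### 5.2 General systems

We now perturb all five matrices, and allow fixed positive weights in the error. A system with invertible $E$ has the associated standard system $(E^{-1}A,E^{-1}B,C,D)$. Stabilizability and minimality refer to this standard system.

**Theorem 8.** *Let $\Sigma_0$ be a stabilizable PH system with $E_0$ invertible. There is $\delta_0>0$ such that every $\Sigma$ within distance $\delta_0$ of $\Sigma_0$ has a unique nearest PR system $\Sigma_*$. It is given by the convex problem (5.2) below, and $(\mathcal P)$ and $(\mathcal P_e)$ have the same infimum.*

*Proof.* Use the energy coordinates of the standard system $M_0$ associated with $\Sigma_0$. By Section 2.3 and Lemma 1, $M_0$ has margin $2\rho$ for some $P$, $F$ and $\rho>0$.

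For $\theta=(E',M')$, let $\Sigma(\theta)$ be the system with leading matrix $E'$ and associated standard system $M'$. This is a polynomial map, and a diffeomorphism near $\theta_0=(E_0,M_0)$. Put $\phi(\theta)=\frac12\|\Sigma(\theta)-\Sigma\|_F^2$.

The Hessian of $\phi$ is positive definite at $(\theta,\Sigma)=(\theta_0,\Sigma_0)$. So there are $\sigma>0$ and a closed Frobenius ball $\mathcal B$ around $\theta_0$, of radius at most $\rho/20$, on which $\nabla^2\phi\succeq\sigma I$ for all $\Sigma$ near $\Sigma_0$. Let $\tau=\sigma\rho/64$. By Lemma 2.2, the problem

$$\min_{Y\in\mathcal Y,\ \theta\in\mathcal B}\ \phi(\theta)+\tau\operatorname{tr}[\Phi(Y,M')]_+ \tag{5.2}$$

is convex, and its minimizing $\theta$ is unique.

Choose $\delta_0$ so small that, for $\Sigma$ as in the statement, every system within $2\delta_0$ of $\Sigma_0$ equals $\Sigma(\theta)$ with $\theta$ interior to $\mathcal B$ and $\|\nabla_{M'}\phi(\theta)\|_F<\tau/2$. Comparison with $(Y_0,\theta_0)$ shows that the minimizer of (5.2) has error at most $\delta_0$. It is therefore interior to $\mathcal B$, and its multiplier satisfies $N=-\nabla_{M'}\phi$. Lemma 4 gives $\|Z\|_F\le2\|N\|_F<\tau$, so the penalty vanishes.

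Every PR system with error at most $\delta_0$ is represented in $\mathcal B$. Theorem 2 thus gives global optimality and uniqueness. Lemma 3 gives the equality of the infima. ∎

The same proof, with $E'$ frozen, covers weighted errors for standard systems.

### 5.3 Initializations

We return to the nonconvex formulation of [11], which minimizes the squared error over the variables $(L,V,X)$ of (2.2). We first show that it has no spurious stationary points of small error.

**Theorem 9.** *Under (A), every first-order stationary point with $X\succ0$ and error at most $r/(2000\kappa)$ represents the nearest PR system. In the setting of Theorem 8, the same holds for error at most $\delta_0$.*

*Proof.* In the original coordinates, the standard system $M'$ associated with (2.2) satisfies $\hat XM'=\hat V^TL\hat V$. Transform $M'$ and $X$ to the coordinates used for (4.2) or (5.2), and set $Y=(X+P)^{-1}$. On $X\succ0$, the map $(L,V,X)\mapsto(E',M',Y)$ is a diffeomorphism onto its image; $V$ and $E'$ are omitted in the standard case. By (3.2),

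$$\Phi(Y,M')=\Xi^T(\operatorname{sym}L)\,\Xi$$

for an invertible matrix $\Xi$ depending smoothly on the variables.

Stationarity gives $Z_1\succeq0$ such that $(\operatorname{sym}L)Z_1=0$ and $\phi+\langle Z_1,\operatorname{sym}L\rangle$ has zero gradient. Fix $Z=\Xi^{-1}Z_1\Xi^{-T}$, evaluated at the stationary point. Then $\phi+g_Z$ also has zero gradient there, because the terms involving derivatives of $\Xi$ contain the factor $(\operatorname{sym}L)Z_1$. Moreover, $g_Z=0$ and $\Phi\preceq0$.

By Lemma 2.1, $Y$ minimizes $g_Z(\cdot,M')$ on $\mathcal Y$. Lemma 4 gives $\|Z\|<\tau$, exactly as in Theorems 4 and 8. The point therefore minimizes the convex function $\phi+g_Z$. This function is a lower bound for the objective of (4.2), respectively (5.2), and equals it at that point. So the point solves the convex problem. ∎

The LMI-based initializations [11, Section 5.3.2] compute a solution $(\delta^*,V)$ of

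$$\min\ \delta^2\quad\text{such that}\quad2\operatorname{sym}(\hat V^TM)\preceq\delta I,\qquad E^TV+\delta I\succeq0, \tag{5.3}$$

and set $X=[E^TV]_+$. The variant "LMIs + formula" takes for $L$ the projection of $M\hat V^{-1}$ onto $\{\operatorname{sym}L\preceq0\}$. (We read the formulas of [11] with $V^{-T}C^T$, as is needed for nonsymmetric $V$.) The variant "LMIs + solve" optimizes $L$ for this $V$.

The next theorem answers the two questions raised in [11]. It holds for both the standard and the general problem.

**Theorem 10.** *Let $\Sigma_0$ be a minimal PR system with $E_0$ invertible. There are $\delta_1,c>0$ such that the following holds for every $\Sigma$ within distance $\delta_1$ of $\Sigma_0$, where $d$ is the distance from $\Sigma$ to the PR systems.*

1. *Both initializations give a PH system with error at most $c\,d$, and $d/c\le\delta^*\le c\,d$.*
2. *Every sequence of feasible points that starts from either initialization and has nonincreasing error is bounded. If one of its limit points is stationary, the corresponding systems converge to the unique nearest PR system.*

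*Proof.* By Theorem 1, $\Sigma_0$ is PH, so Theorems 8 and 9 apply near it. We claim that there is $c_1$ such that

$$\|V\|\le c_1,\qquad E^TV\succeq I/c_1 \tag{5.4}$$

whenever $V$ satisfies the constraints of (5.3), with $\delta$ small enough, for a system close enough to $\Sigma_0$. Let $(A_0,B_0,C_0,D_0)$ be the standard system associated with $\Sigma_0$, and consider a sequence violating the claim.

If the matrices $V$ are unbounded, normalize them and pass to a limit. This gives $0\ne X\succeq0$ with

$$\operatorname{sym}\begin{bmatrix}XA_0&XB_0\\0&0\end{bmatrix}\preceq0.$$

A vector on which a semidefinite form vanishes lies in its kernel. Hence $XB_0=0$ and $\ker X$ is $A_0$-invariant, contradicting controllability.

Otherwise, a subsequence of the matrices $E^TV$ converges to a singular storage $X$. For $x\in\ker X$, the same fact applied to $(x,0)$ gives $XA_0x=0$ and $C_0x=0$. This contradicts observability, and proves (5.4).

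For small $\delta_1$, the nearest PR system $\Sigma_*$ is minimal. Its associated standard system has a storage $X_*$, which is bounded by (5.4). Then $V=E^{-T}X_*$ is feasible in (5.3) for $\Sigma$ with $\delta=O(d)$. By (5.4), the minimum in (5.3) is attained, and $\delta^*=O(d)$.

For an optimal $V$, (5.4) bounds $V$ and $V^{-1}$ and gives $E^TV\succ0$. The initialization therefore leaves $E$ unchanged. Also,

$$\operatorname{sym}(M\hat V^{-1})\preceq\tfrac12\delta^*\|\hat V^{-1}\|^2I.$$

So the first initialization has error $O(\delta^*)$, and the second is no worse. Both errors are at least $d$. This proves the first assertion.

Each later iterate is a system close to $\Sigma_0$, and its matrix $V$ satisfies the constraints of (5.3) for that system with $\delta=0$. By (5.4), the iterates stay in a compact set on which $V$ is invertible and $X\succ0$. For small $\delta_1$, Theorem 9 shows that a stationary limit point represents $\Sigma_*$. The errors then decrease to $d$, and by uniqueness every limit point represents $\Sigma_*$. ∎

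**Remark 1.** All limit points of the projected gradient method with the Armijo rule are stationary [3]. Started from either initialization, this method therefore converges to the nearest PR system. The fast gradient method printed in [11] tests only for simple decrease. Theorem 10 applies to it whenever it has a stationary limit point.

## 6 Examples

### 6.1 The radius in (A) has the right order

Let $n=m=1$ and $M=\begin{bmatrix}0&1\\1&0\end{bmatrix}$, with transfer function $-1/s$.

A nonminimal system has $B'C'=0$, so it is at distance at least $1$ from $M$. A minimal PR system has a positive storage, hence $\det M'\ge0$. As $\det M=-1$, the segment from $M$ to $M'$ contains a singular matrix, and the distance is again at least $\sigma_{\min}(M)=1$.

The distance $1$ is attained by every system

$$\begin{bmatrix}-ab&a^2\\b^2&-ab\end{bmatrix},\qquad a,b>0,\quad a^2+b^2=1,$$

which has the storage $b^2/a^2$. For $a=b$, this system is $(\frac12,1)$-damped. Thus uniqueness fails at distance $2r/\kappa$, and the constant $1/2000$ cannot be replaced by $2$.

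The systems $tM$ with $t\downarrow0$ approach the PH system $0$, and each has infinitely many nearest standard PR systems. So some assumption on the nearby PH system, such as stabilizability, is needed.

### 6.2 The PR systems are not locally convex

The system $(A,B,C,D)=(-1,0,0,0)$ is $(1,1)$-damped. For $t\ne0$, the systems $(-1,t,0,0)$ and $(-1,0,-t,0)$ are PR. Their midpoint has transfer function $-t^2/(4(s+1))$, which is not PR. Hence Theorem 6 does not come from local convexity of the feasible set.

Neither of these two PR systems has a positive definite storage. The nearest PR system can therefore fail to be PH, and the boundary of $\mathcal Y$ is needed to represent it.

### 6.3 Condition (B) is not local

Let $\epsilon>0$ be a small absolute constant, and let $M$ be any matrix within spectral distance $\epsilon/2$ of $\operatorname{diag}(-I_n,\epsilon I_m)$. Then (B) holds for all $n$ and $m$.

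Here $\operatorname{sym}D\preceq-\frac\epsilon2I$, whereas every standard PR system has $\operatorname{sym}D'\succeq0$. The distance to the PR systems is thus at least $\epsilon\sqrt m/2$. For large $m$, perturbations of the optimal size can make $A$ unstable. Theorem 6 still gives the global solution.

## 7 Conclusion and further research

We have shown that the nearest PR system to an almost passive system is unique and is the solution of an explicit convex problem. For standard systems this holds up to a distance proportional to the stability radius, and leads to a polynomial-time algorithm. Near minimal systems with invertible $E$, the LMI-based initializations of Gillis and Sharma are within a constant factor of optimal and lie in the basin of the global minimum.

Several questions remain open. We have not treated singular $E$, where arbitrarily small perturbations create new poles near infinity. Our constants are far from optimized, especially $c_0$, and we do not know the best dependence on $\kappa$ in (A). It would be particularly interesting to decide whether (B) can be weakened to $\operatorname{sym}M\preceq c\,r(A)I$. Finally, (4.2) has not been tested numerically. Its subgradients cost $O((n+m)^3)$ operations, so first-order methods are natural candidates.
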